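\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\A}{\mathcal A}
\newcommand{\D}{\mathcal D}
\newcommand{\Pp}{P_{\mathrm p}}
\newcommand{\Pin}{P_{\mathrm i}}
\newcommand{\up}{\overline\Phi}
\newcommand{\lo}{\underline\Phi}
\newcommand{\dd}{\,\mathrm d}

\title{When Does an Insured Drug Have a Price?\\ Sharp Existence Thresholds in Producer--Insurer Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
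In the game of Coculescu, Janisch and Leh\'ericy, a monopolist prices a drug, an insurer sets a premium, and agents with different beliefs and reservation prices respond. They prove that a subgame-perfect equilibrium exists if payoffs are continuous and the producer's profit without insurance vanishes at high prices. We remove the first hypothesis and replace the second by an exact condition. We let indifferent agents buy, which changes nothing under their continuity hypothesis. Let $r$ be the incidence of the disease, and let $M$ and $L$ be the supremum of uninsured revenue and its upper limit at infinite price. A given law of reservation prices admits an equilibrium for every assignment of beliefs if and only if $L\le rM<\infty$. If beliefs are correct on average at each reservation price, the optimal constant $r$ becomes $1/(1+\ln(1/r))$. If they are also independent of reservation prices, it becomes $1/\kappa(r)$, where $\kappa(r)=2-(c_*+o(1))/\sqrt{\ln(1/r)}$ as $r\to0$, with an explicit $c_*\approx1.567$. The asymptotically extremal populations come from Sidon sets. In all three cases, the reciprocal of the constant is the sharp bound on the factor by which insurance multiplies the producer's profit.
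\end{abstract}

\section{Introduction}

Insurance lets a drug producer sell to patients who would refuse the price out of pocket. This gives the producer a reason to raise the price, and it is not obvious that the increase ever stops. Whether it does depends on how many agents value the drug highly, and on how strongly they fear the disease.

We study this question in the sequential game of Coculescu, Janisch and Leh\'ericy \cite{CJL}. Their main result, \cite[Theorem~1]{CJL}, provides a subgame-perfect equilibrium that is best for the producer among all Nash equilibria. It assumes that both payoff functions are continuous, and that the producer's profit without an insurer tends to zero as the price grows. Their Theorem~2 adds that the insurer's presence cannot hurt the producer. We determine exactly how far the tail hypothesis can be relaxed, dispense with continuity, and find how large the producer's gain can be.

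\subsection{Characteristics of the populations considered}

\textit{1. Groups of identical agents.} Finitely many patient types, or a belief shared by many agents, typically make demand discontinuous. Several examples in \cite{CJL} are of this kind and fall outside the existence theorem there. We allow every Borel distribution of types.

\textit{2. Heavy tails.} If the share of agents willing to pay $t$ is of order $1/t$, revenue stays bounded but does not vanish. We show that existence then depends on the constant in this tail.

\textit{3. Accuracy of beliefs.} The model places no restriction on subjective probabilities of illness. Besides this general case, we treat beliefs whose average is bounded, and beliefs that are correct on average and independent of willingness to pay.

\subsection{Related literature}

The effect of coverage on the price of a patented drug is studied in \cite{BDG,KK}, and an insurer who accounts for its own price impact in \cite{DH}. Closer to our bounds is the work of Kremer and Snyder \cite{KS}, who compare the revenues from selling before and after a diagnosis and show that Zipf distributions govern the worst case. The distribution in Corollary~\ref{cor:profit} is of this type. Their model has a single seller, whereas here the premium must be optimal for a second firm.

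General existence theorems for games of perfect information, such as that of Harris \cite{Harris}, rest on compactness and continuity. Treating the resolution of ties as part of the solution goes back to Simon and Zame \cite{SZ}. Equilibria of leader--follower games are described by the leader's optimistic and pessimistic values \cite{BAH,CCQ}, and we use this standard viewpoint. For a supplier facing retailers with linear demand, \cite{LMK} gives sufficient conditions for existence in terms of moments and elasticity. We know of no earlier improvement of \cite[Theorem~1]{CJL}.

Our last result uses Singer's construction of Sidon sets \cite{Singer}. The matching bound is a weighted relative of the Erd\H os--Tur\'an theorem \cite{ET}. Its proof borrows Lindstr\"om's idea of summing differences between elements of nearby rank \cite{Lind}. See \cite{OB} for a survey.

\subsection{Contribution of the present research}

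Write $p$ for an agent's subjective probability of illness, $\psi$ for the reservation price, and $r$ for the true incidence. Let $M$ and $L$ be the supremum and the upper limit at infinity of $t\,\PP(\psi\ge t)$. The tail hypothesis of \cite{CJL} is $L=0$. Throughout, indifferent agents buy. For $M<\infty$ we obtain the following optimal constants.

\begin{center}\small
\begin{tabular}{lll}
\toprule
Beliefs & Equilibrium exists if & Supremum of profit ratio\\
\midrule
arbitrary & $L\le rM$ & $1/r$\\
$\E[p\mid\psi]=r$ & $L\le M/(1+\ln(1/r))$ & $1+\ln(1/r)$\\
$\E p=r$, $p$ independent of $\psi$ & $L\le M/\kappa(r)$ & $\kappa(r)\le 2-r$\\
\bottomrule
\end{tabular}
\end{center}

\noindent The last column compares the producer's equilibrium profit with and without the insurer. The main points are these.
\begin{enumerate}
\item \textit{An exact condition.} The first row is necessary and sufficient for each individual law of $\psi$, if existence is required for all beliefs (Theorem~\ref{thm:main}). When this law has a density, so do the counterexamples. The threshold is therefore sharp within the continuous setting of \cite{CJL} as well.
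\item \textit{The role of pessimism.} Theorem~\ref{thm:m} gives the exact condition under any bound $\E[p\mid\psi]\le m$ with $m\in[r,1]$.
\item \textit{The role of independence.} In the third row, $L\le M/2$ suffices however rare the disease is, and $1/2$ is the best constant valid for all $r$. Theorem~\ref{thm:ind} determines $\kappa(r)$ to second order as $r\to0$.
\end{enumerate}
The sufficiency half of Theorem~\ref{thm:main} builds on the selection argument and on inequality (5) of \cite{CJL}, and that inequality already implies the upper bound $1/r$ in the table. Most of our work goes into the converses and the independent case.

\section{The model}

\subsection{The population of agents}

Fix $r\in(0,1)$. A \emph{population} is a Borel probability measure $\mu$ on $[0,1]\times\R_+$, the law of $(p,\psi)$. We write $\nu$ for the law of $\psi$ and always assume $\nu\ne\delta_0$. Set
\[
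S(t)=\nu([t,\infty)),\qquad R(t)=tS(t),\qquad M=\sup_{t\ge0}R(t),\qquad L=\limsup_{t\to\infty}R(t).
\]
The function $R$ is left-continuous and upper semicontinuous. In particular it attains its supremum if $L<M$.

At drug price $\theta$, an agent values full coverage at $p(\theta\wedge\psi)$ and insures if the premium $\pi$ is at most this value. An uninsured agent who falls ill buys the drug if $\psi\ge\theta$. The insured share and the share with access to treatment are thus
\[
\A(\theta,\pi)=\mu\big(p(\theta\wedge\psi)\ge\pi\big),\qquad
\D(\theta,\pi)=\mu\big(\psi\ge\theta\ \text{or}\ p\psi\ge\pi\big).
\]
Note that $S(\theta)\le\D(\theta,\pi)\le S(\theta)+\A(\theta,\pi)$.

\subsection{The producer--insurer game}

The producer chooses $\theta\ge0$, and the insurer then chooses $\pi\ge0$. Their profits are
\[
\Pp(\theta,\pi)=r\theta\,\D(\theta,\pi),\qquad \Pin(\theta,\pi)=(\pi-r\theta)\,\A(\theta,\pi).
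\]
Without an insurer the producer earns $rR(\theta)$, so its benchmark profit is $rM$.

\begin{definition}
A price $\theta^*$ and a map $\sigma:\R_+\to\R_+$ form a \emph{Nash equilibrium} if $\theta^*$ maximises $\theta\mapsto\Pp(\theta,\sigma(\theta))$ and $\sigma(\theta^*)$ maximises $\Pin(\theta^*,\cdot)$.\footnote{Definition 2 of \cite{CJL} prints the premium as fixed when the producer deviates. The proofs there let the insurer react, and we follow the proofs.} The equilibrium is \emph{subgame-perfect} if $\sigma(\theta)$ maximises $\Pin(\theta,\cdot)$ for every $\theta$. It is \emph{producer-optimal} if no Nash equilibrium pays the producer more.
\end{definition}

\begin{remark}[The convention for ties]\label{rem:ties}
In \cite{CJL} indifferent agents do not buy. This gives shares $\A^\circ$ and $\D^\circ$, defined as above with strict inequalities. For $\theta,\pi>0$, dominated convergence shows that
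\begin{equation}\label{eq:ties}
\A^\circ(\lambda\theta,\lambda^2\pi)\to\A(\theta,\pi),\qquad \D^\circ(\lambda\theta,\lambda^2\pi)\to\D(\theta,\pi)\qquad\text{as }\lambda\uparrow1 .
\end{equation}
Hence, if the payoffs of \cite{CJL} are continuous, they equal ours at all positive prices, and also at the origin. By the reduction to the set $\Delta$ below, which applies to both games, Theorem~\ref{thm:main} then contains \cite[Theorem~1]{CJL}. If $\mu$ has a density, ties have measure zero and the two games are identical. For discontinuous payoffs the convention matters: under that of \cite{CJL}, even a population of identical agents can lack an equilibrium \cite[Section~3.2]{CJL}.
\end{remark}

\section{Nash equilibria: existence, non-existence, and profits}

We first state the exact existence conditions. We then prove sufficiency, construct populations without equilibrium, and bound the producer's gain.

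\subsection{Existence of subgame-perfect equilibria}

\begin{theorem}[Exact condition for existence]\label{thm:main}
For a law $\nu$ of reservation prices, the following are equivalent:
\begin{enumerate}
\item[(i)] $M<\infty$ and $L\le rM$;
\item[(ii)] every population with marginal $\nu$ has a subgame-perfect equilibrium;
\item[(iii)] every population with marginal $\nu$ has a producer-optimal subgame-perfect equilibrium.
\end{enumerate}
If $\nu$ has a density, the equivalence remains true when (ii) and (iii) are restricted to populations with a density.
\end{theorem}

This is the case $m=1$ of a more general statement. For $m\in[r,1]$, let $\mathcal C_m$ be the class of populations with $\E[p\mid\psi]\le m$ almost surely, and put
\[
G_m(\theta)=\int_{[r\theta,\infty)}\min\Big(\theta,\frac{m\psi}{r}\Big)\dd\nu(\psi),\qquad
\kappa_m=\frac mr\Big(1+\ln\frac1m\Big)>1 .
\]
By Fubini's theorem, for $\theta>0$,
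\begin{equation}\label{eq:G}
G_m(\theta)=\frac mr\Big(R(r\theta)+\int_{r\theta}^{r\theta/m}R(t)\,\frac{\mathrm dt}{t}\Big)\le\kappa_m\sup_{[r\theta,\theta]}R .
\end{equation}

\begin{theorem}[Exact condition under bounded average beliefs]\label{thm:m}
Let $m\in[r,1]$, and consider the following condition on $\nu$:
\begin{equation}\label{eq:cond}
R\text{ attains its supremum, and }\ \limsup_{\theta\to\infty}G_m(\theta)\le M .
\end{equation}
\begin{enumerate}
\item[(a)] If \eqref{eq:cond} holds, every population in $\mathcal C_m$ with marginal $\nu$ has a producer-optimal subgame-perfect equilibrium. In particular this is so if $\kappa_mL\le M<\infty$.
\item[(b)] If \eqref{eq:cond} fails, some population in $\mathcal C_m$ with marginal $\nu$ has no subgame-perfect equilibrium. If $\nu$ has a density, there is such a population with a density. If $m=r$, there is also one with $\E[p\mid\psi]=r$.
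\end{enumerate}
\end{theorem}

Part (a) is proved at the end of this subsection, and part (b) in the next. Define
\[
\Delta=\{(\theta,\pi):0\le r\theta\le\pi\le\theta\},\quad V(\theta)=\sup_{\pi\ge0}\Pin(\theta,\pi),\quad K=\{(\theta,\pi)\in\Delta:\Pin(\theta,\pi)=V(\theta)\},
\]
and let $K_\theta$ be the section of $K$ at $\theta$. Premiums outside $[r\theta,\theta]$ can be ignored. Indeed, they earn at most zero. If one of them is optimal at $\theta>0$, then it attracts nobody and $V(\theta)=0$. The premium $\pi=\theta$ then attracts nobody either, and gives both firms the same payoffs.

Upper semicontinuity of a follower's payoff does not in general make its best responses a closed set. Here they are closed because the insurer's value is continuous, even when its payoff is not.

\begin{lemma}[Regularity of the insurer's problem]\label{lem:reg}
For every population, $V$ is $1$-Lipschitz, $K$ is closed, each $K_\theta$ is non-empty and compact, and $\Pp$ is upper semicontinuous.
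\end{lemma}

\begin{proof}
For each agent, the conditions defining $\A$ and $\D$ describe closed sets of pairs $(\theta,\pi)$. By Fatou's lemma, $\A$ and $\D$ are upper semicontinuous. So are $\Pp$ and the restriction of $\Pin$ to $\Delta$. Thus $K_\theta$ is non-empty and compact.

Let $X_\theta=p(\theta\wedge\psi)-r\theta$, so that $V(\theta)=\sup_{y\ge0}y\,\mu(X_\theta\ge y)$. As a function of $\theta$, $X_\theta$ has slopes $p-r$ and $-r$, so $|X_\theta-X_{\theta'}|\le d:=|\theta-\theta'|$. For $y\ge d$,
\[
y\,\mu(X_\theta\ge y)\le(y-d)\,\mu(X_{\theta'}\ge y-d)+d\le V(\theta')+d,
\]
and for $y<d$ the left side is at most $d$. Hence $V$ is $1$-Lipschitz, and $K=\Delta\cap\{\Pin-V\ge0\}$ is closed.
\end{proof}

The producer's best and worst profits at price $\theta$, divided by $r$, are
\[
\up(\theta)=\max_{\pi\in K_\theta}\theta\D(\theta,\pi),\qquad \lo(\theta)=\inf_{\pi\in K_\theta}\theta\D(\theta,\pi).
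\]
They satisfy $R\le\lo\le\up$.

\begin{lemma}[Criteria for existence and non-existence]\label{lem:crit}\leavevmode
\begin{enumerate}
\item[(a)] If $R$ attains its supremum and $\limsup_{\theta\to\infty}\up(\theta)\le M$, there is a producer-optimal subgame-perfect equilibrium. It pays the producer $r\max\up$.
\item[(b)] If $\up(\theta)<\sup\lo$ for every $\theta$, there is no subgame-perfect equilibrium.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) If $\sup\up=M$, a maximiser of $R$ maximises $\up$. If $\sup\up>M$, the supremum is unchanged when $\theta$ is restricted to a suitable interval $[0,\theta_0]$. It is then attained, since $\Pp$ is upper semicontinuous on the compact set $K\cap\{\theta\le\theta_0\}$. Let $\theta^*$ maximise $\up$, and let $\sigma(\theta)\in K_\theta$ attain $\up(\theta)$ for each $\theta$. This pair is subgame-perfect. A Nash equilibrium with price $\theta$ pays the producer at most $r\up(\theta)\le r\up(\theta^*)$.

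(b) For any candidate price $\theta$ there is $\theta'$ with $\lo(\theta')>\up(\theta)$. Deviating to $\theta'$ is profitable whichever best responses the insurer uses.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:m}(a)]
Let $(\theta,\pi)\in\Delta$ with $\theta>0$. Agents with $\psi<r\theta$ have no access. Those with $r\theta\le\psi<\theta$ need $p\ge r\theta/\psi$. By Markov's inequality, this has conditional probability at most $\min(1,m\psi/(r\theta))$. The same expression equals $1$ for $\psi\ge\theta$. Integrating gives
\begin{equation}\label{eq:env}
\up(\theta)\le G_m(\theta),
\end{equation}
and Lemma~\ref{lem:crit}(a) applies. If $\kappa_mL\le M<\infty$, then $L<M$, so \eqref{eq:cond} follows from \eqref{eq:G}.
\end{proof}

\subsection{Populations with no subgame-perfect equilibrium}

To rule out an equilibrium we must control every best response of the insurer. The next lemma shows that an upper bound on the premium is enough.

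\begin{lemma}[Loss of demand at a best response]\label{lem:loss}
If $\pi\in K_\theta$ and $\pi_0>r\theta$, then
\[
\D(\theta,\pi)\ge\D(\theta,\pi_0)-\frac{(\pi-\pi_0)^+}{\pi_0-r\theta}.
\]
\end{lemma}

\begin{proof}
For $\pi\le\pi_0$ this is monotonicity. Let $\pi>\pi_0$. An agent who loses access when the premium rises from $\pi_0$ to $\pi$ must have dropped coverage. Together with $\Pin(\theta,\pi_0)\le\Pin(\theta,\pi)$, this gives
\[
\D(\theta,\pi_0)-\D(\theta,\pi)\le\A(\theta,\pi_0)-\A(\theta,\pi)\le\A(\theta,\pi)\Big(\frac{\pi-r\theta}{\pi_0-r\theta}-1\Big)\le\frac{\pi-\pi_0}{\pi_0-r\theta}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:m}(b)]
Let $U$ be uniform on $[0,1]$ and independent of all other variables. If $R$ does not attain its supremum, take $p=r$ or $p=rU$. No agent with $\psi<\theta$ then accepts a premium $\pi\ge r\theta$. Hence $\up=\lo=R$, and Lemma~\ref{lem:crit}(b) applies.

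Otherwise $M<\infty$ and $M<\limsup G_m$. Fix $\ell$ strictly between these two numbers, and a sequence $M<\ell_0<\ell_1<\cdots$ tending to $\ell$. We place pessimistic agents in widely separated ranges of $\psi$, so that the $n$th range offers the producer nearly $\ell_n$ and no more.

\textit{Step 1: parameters.} Choose $\theta_1$ with $G_m(\theta_1)>\ell$. Given $\theta_n$ with $G_m(\theta_n)>\ell$, put
\[
g_n(\psi)=\min\Big(1,\frac{m\psi}{r\theta_n}\Big),\qquad b_n(\theta)=\int_{[r\theta_n,\theta)}g_n\dd\nu .
\]
The map $\alpha\mapsto\sup_{\theta\le\theta_n}\{R(\theta)+\alpha\theta b_n(\theta)\}$ is Lipschitz. It is at most $M$ at $\alpha=0$ and at least $G_m(\theta_n)$ at $\alpha=1$. So there is $\alpha_n\in(0,1)$ with
\begin{equation}\label{eq:alpha}
\sup_{\theta\le\theta_n}\{R(\theta)+\alpha_n\theta b_n(\theta)\}=\ell_n .
\end{equation}
The expression in braces is left-continuous, so it exceeds $\ell_{n-1}$ at some $\tau_n<\theta_n$. Since $\ell_{n-1}>M$, we have $a_n:=\alpha_nb_n(\tau_n)>0$. Choose $\varepsilon_n\in(0,1)$ so small that $\pi_n:=(1-\varepsilon_n)r\theta_n$ satisfies
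\begin{equation}\label{eq:eps}
\pi_n>r\tau_n,\qquad \tau_n\,\frac{r\theta_n-\pi_n}{\pi_n-r\tau_n}\le\frac1n .
\end{equation}
Finally choose $\theta_{n+1}>\theta_n/r$ with $G_m(\theta_{n+1})>\ell$ and
\begin{equation}\label{eq:sparse}
\tau_nS(r\theta_{n+1})<(\pi_n-r\tau_n)\,a_n .
\end{equation}

\textit{Step 2: beliefs.} The intervals $I_n=[r\theta_n,\theta_n)$ are disjoint. Given $\psi\in I_n$, let
\[
p^0=\begin{cases}r\theta_n/\psi&\text{with probability }\alpha_ng_n(\psi),\\ 0&\text{with probability }\alpha_n(1-g_n(\psi)),\\ r&\text{with probability }1-\alpha_n.\end{cases}
\]
Call agents of the first kind \emph{pessimists of range $n$}. Outside the intervals let $p^0=r$. On $I_n$,
\[
\E[p^0\mid\psi]=\alpha_n\min(r\theta_n/\psi,m)+(1-\alpha_n)r\le m,
\]
with equality if $m=r$. Take either $p=p^0$, or $p=(1-\varepsilon)p^0+\varepsilon rU$, where $\varepsilon=\varepsilon_n$ on $I_n$ and $\varepsilon=1$ elsewhere. Both populations belong to $\mathcal C_m$. The first has $\E[p\mid\psi]=r$ if $m=r$, and the second has a density if $\nu$ does. In both, pessimists of range $n$ satisfy $\pi_n\le p\psi\le r\theta_n$, and all agents who are not pessimists have $p\le r$.

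\textit{Step 3: no price reaches $\ell$.} Let $(\theta,\pi)\in\Delta$. An agent with $\psi<\theta$ and $p\psi\ge\pi$ has $p>r$, and is therefore a pessimist of some range $n$. Then $r\theta\le p\psi\le r\theta_n$, so $r\theta_n\le\psi<\theta\le\theta_n$. At most one $n$ satisfies $r\theta_n<\theta\le\theta_n$. If one does, \eqref{eq:alpha} gives $\up(\theta)\le\ell_n$. If none does, $\up(\theta)=R(\theta)\le M$. In both cases $\up(\theta)<\ell$.

\textit{Step 4: the prices $\tau_n$ approach $\ell$.} At price $\tau_n$, the premium $\pi_n$ is accepted by the pessimists of range $n$ with $\psi<\tau_n$, whose mass is $a_n$. Thus
\[
\Pin(\tau_n,\pi_n)\ge(\pi_n-r\tau_n)a_n,\qquad \tau_n\D(\tau_n,\pi_n)>\ell_{n-1}.
\]
Every agent with $\psi<r\theta_{n+1}$ values coverage at no more than $r\theta_n$. A premium above $r\theta_n$ therefore earns at most $\tau_nS(r\theta_{n+1})$, and is not optimal by \eqref{eq:sparse}. Lemma~\ref{lem:loss} and \eqref{eq:eps} give $\lo(\tau_n)\ge\ell_{n-1}-1/n$. Hence $\sup\lo=\ell$, and Lemma~\ref{lem:crit}(b) concludes the proof.
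\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Every population belongs to $\mathcal C_1$, and $G_1(\theta)=R(r\theta)/r$. Since (i) implies $L<M$, it is equivalent to \eqref{eq:cond} with $m=1$. Apply Theorem~\ref{thm:m}.
\end{proof}

\begin{example}[A Zipf tail]\label{ex:zipf}
For $c\in(0,1]$, let $S(t)=\min\{1,\max(t^{-2},c/t)\}$. This law has a density, $M=R(1)=1$, and $R(t)=c$ for $t\ge1/c$. The tail hypothesis of \cite{CJL} fails for every $c$. By \eqref{eq:G}, $G_m(\theta)=\kappa_mc$ for large $\theta$. So all populations in $\mathcal C_m$ with this marginal have a subgame-perfect equilibrium exactly when $c\le1/\kappa_m$. In particular the constant $\kappa_m$ in Theorem~\ref{thm:m}(a) cannot be lowered.
\end{example}

\subsection{How much does the producer gain?}

\begin{corollary}[Sharp profit bound]\label{cor:profit}
Let $\mu\in\mathcal C_m$ with $M<\infty$. In every Nash equilibrium, $rM\le\Pp\le\kappa_m\,rM$. The upper bound is attained in a subgame-perfect equilibrium of some population in $\mathcal C_m$, which satisfies $\E[p\mid\psi]=r$ if $m=r$.
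\end{corollary}

\begin{proof}
The lower bound, due to \cite{CJL}, follows from $\D\ge S$. The upper bound follows from \eqref{eq:G} and \eqref{eq:env}. For sharpness, take $S(t)=\min(1,r/t)$ on $[0,1]$ and $S=0$ beyond, so that $M=r$ and $L=0$. Given $\psi\in[r,1]$, let $p=r/\psi$ with probability $\min(1,m\psi/r)$, and $p=0$ otherwise. Then $\E[p\mid\psi]=\min(r/\psi,m)$. At price $1$ nobody values coverage above $r$, so $r\in K_1$. Moreover $\D(1,r)=G_m(1)=\kappa_mM$. The equilibrium of Lemma~\ref{lem:crit}(a) therefore attains the bound.
\end{proof}

\section{Independent and unbiased beliefs}

The pessimists above have beliefs tuned to their reservation prices. We now exclude this. Call a population \emph{independent and unbiased} if $\mu=\eta\otimes\nu$, where the law $\eta$ of $p$ has mean $r$. Let $\kappa(r)$ be the supremum of $\Pp/(rM)$ over all Nash equilibria of all such populations with $M<\infty$. Define
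\[
c_*=\min_{h>0}\frac{\sqrt h}{1-e^{-h}}\approx1.567 .
\]
The minimum is attained at the positive root of $e^h=1+2h$.

\begin{theorem}[Threshold under independence]\label{thm:ind}\leavevmode
\begin{enumerate}
\item[(a)] We have $1<\kappa(r)\le2-r$. Every independent and unbiased population with $\kappa(r)L\le M<\infty$ has a producer-optimal subgame-perfect equilibrium.
\item[(b)] For every $c\in(1/\kappa(r),1]$, some independent and unbiased population with $M=1$ and $L=c$ has no subgame-perfect equilibrium.
\item[(c)] As $r\to0$,
\[
\kappa(r)=2-\frac{c_*+o(1)}{\sqrt{\ln(1/r)}} .
\]
\end{enumerate}
\end{theorem}

\subsection{The threshold equals the reciprocal of the profit ratio}

For $(\theta,\pi)\in\Delta$ with $\theta>0$, and with the convention $\pi/0=\infty$, independence gives
\begin{equation}\label{eq:prod}
\A(\theta,\pi)=\E\big[S(\pi/p)\,\mathbf 1_{p\theta\ge\pi}\big],\qquad
\D(\theta,\pi)=\A(\theta,\pi)+S(\theta)\,\PP(p\theta<\pi).
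\end{equation}
These formulas involve $S$ only on $[r\theta,\theta]$. From $S(t)\le M/t$ and $\pi\ge r\theta$ we get
\begin{equation}\label{eq:basic}
r\theta\A\le\pi\A\le rM,\qquad \theta\D\le M\,\E\max(1,p/r)\le(2-r)M .
\end{equation}
The last step uses $\max(1,p/r)\le1+p(1/r-1)$ on $[0,1]$.

For a belief law $\eta$ of mean $r$, let $\kappa[\eta]$ be the supremum of $\up(1)/M$ over laws $\nu$ carried by $[0,1]$.

\begin{lemma}[Reduction to a single price]\label{lem:local}
For every $\nu$ and $\theta>0$, the population $\eta\otimes\nu$ satisfies
\begin{equation}\label{eq:local}
\up(\theta)\le\kappa[\eta]\sup_{[r\theta,\theta]}R .
\end{equation}
Moreover, $\kappa(r)=\sup_\eta\kappa[\eta]$.
\end{lemma}

\begin{proof}
If $S(r\theta)=0$, both sides of \eqref{eq:local} vanish. Otherwise replace $\psi$ by $\theta^{-1}(\psi\wedge\theta)\mathbf 1_{\psi\ge r\theta}$. By \eqref{eq:prod}, the new shares at $(1,\pi/\theta)$ equal the old shares at $(\theta,\pi)\in\Delta$, so best responses correspond. The new value of $M$ is $\theta^{-1}\sup_{[r\theta,\theta]}R$. This proves \eqref{eq:local}, and hence $\kappa(r)\le\sup_\eta\kappa[\eta]$. Conversely, if $\nu$ is carried by $[0,1]$, Lemma~\ref{lem:crit}(a) gives an equilibrium paying at least $r\up(1)$.
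\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}(a)]
The upper bound is \eqref{eq:basic}. For the lower bound, let $\eta$ have a positive density on $(0,1)$ and let $\nu$ be uniform on $[0,1]$, so that $M=R(1/2)$. At price $1/2$ the insurer can make a positive profit, so its best responses lie below $1/2$. A positive mass of agents with $\psi<1/2$ then insures. Thus $\up(1/2)>M$, and $\kappa(r)>1$ by Lemma~\ref{lem:local}.

If $\kappa(r)L\le M<\infty$, then $L<M$, and $\limsup\up\le M$ by \eqref{eq:local}. Apply Lemma~\ref{lem:crit}(a).
\end{proof}

\begin{lemma}[The insurer's ties can be removed]\label{lem:robust}
If $\kappa[\eta]>1$, then $\kappa[\eta]$ is also the supremum of $\lo(1)/M$ over laws $\nu$ carried by $[0,1]$.
\end{lemma}

\begin{proof}
Take such a law and $\pi_0\in K_1$ with $\D(1,\pi_0)>M$. Since $\A(1,\pi_0)\le M$, we have $S(1)>0$. Since $S(1)\le M$, a positive mass of agents with $\psi<1$ is insured. Hence the maximum $\bar p$ of the support of $\eta$ exceeds $\pi_0$. Any $\pi_1\in(\pi_0,\bar p)$ earns the insurer a positive profit, so $V(1)>0$ and $\pi_0>r$.

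Replace $\nu$ by $(1-\varepsilon)\nu+\varepsilon\delta_{\pi_1/\bar p}$. The added agents refuse every premium above $\pi_1$, and a positive fraction of them accepts $\pi_0$. So every premium above $\pi_1$ is now strictly worse than $\pi_0$. By Lemma~\ref{lem:loss}, the new value of $\lo(1)$ is at least
\[
(1-\varepsilon)\D(1,\pi_0)-\frac{\pi_1-\pi_0}{\pi_0-r}.
\]
The new value of $M$ is at most $M+\varepsilon$. Let $\varepsilon\downarrow0$ and $\pi_1\downarrow\pi_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ind}(b)]
Choose $\eta$ with $\ell:=c\,\kappa[\eta]>1$. By Lemma~\ref{lem:robust} there are laws on $[0,1]$, with tails $S_n$ and maximal revenues $M_n$, whose ratios $k_n=\lo(1)/M_n$ exceed $1$ and tend to $\kappa[\eta]$. As in that lemma, $S_n(1)>0$. Put $c_n=cn/(n+1)$ and $\theta_0=1$. Define $S=1$ on $[0,1]$ and
\[
S(t)=\frac{c_n}{\theta_nM_n}\,S_n(t/\theta_n)\qquad\text{for }\theta_{n-1}<t\le\theta_n,\quad n\ge1 .
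\]
Here $\theta_n>\theta_{n-1}/r$ is chosen so large that $c_n/(\theta_nM_n)\le S(\theta_{n-1})$. For $n=1$ we also require $c_1/(\theta_1M_1)<r(\ell-1)$. Then $S$ is non-increasing and left-continuous, and $R\le c_n$ on $(\theta_{n-1},\theta_n]$. So $S$ is the tail of a law $\nu$ with $M=1$ and $L\le c$.

By \eqref{eq:prod}, the subgame of $\eta\otimes\nu$ at $\theta_n$ is a rescaled copy of the subgame at price $1$ for $S_n$. Thus $\lo(\theta_n)=c_nk_n\to\ell$. With \eqref{eq:local}, this also forces $L=c$.

It remains to check that $\up<\ell$ everywhere. For $\theta\le1$ we have $\up(\theta)\le1$. For $1<\theta\le1/r$, \eqref{eq:basic} gives $\up(\theta)\le R(\theta)+1<\ell$, by the choice of $\theta_1$. For $\theta>1/r$, \eqref{eq:local} gives $\up(\theta)\le\kappa[\eta]c_n<\ell$ for some $n$. Apply Lemma~\ref{lem:crit}(b).
\end{proof}

\subsection{Populations that nearly double the producer's profit}

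Write $\Lambda=\ln(1/r)$. By Lemma~\ref{lem:local}, it suffices to study price $1$ and laws $\nu$ on $[0,1]$. For these, the insurer's revenue is
\begin{equation}\label{eq:rev}
\pi\A(1,\pi)=\E\big[p\,R(\pi/p)\big].
\end{equation}
For the producer to gain, this revenue must be large at a premium close to cost and small at all higher premiums. On a logarithmic scale, we need a set that overlaps little with each of its translates.

A set of integers is a \emph{Sidon set} if its positive differences are all distinct. Singer \cite{Singer} proved that, for every prime $v$, there is a Sidon set of size $v+1$ in $\{0,\dots,v^2+v\}$. By the prime number theorem, $\{0,\dots,N\}$ therefore contains one of size $(1+o(1))\sqrt N$.

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:ind}(c)]
Let $h$ attain the minimum defining $c_*$, and put $q=e^{-h}$ and $N=\lfloor(\Lambda-1)/h\rfloor$. Take a Sidon set as above, translate its minimum to $0$, and delete its $\lfloor N^{1/4}\rfloor$ smallest positive elements. This leaves a Sidon set $0=x_0<x_1<\dots<x_n\le N$ with $n\sim\sqrt N$ and $x_1\to\infty$. Put
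\[
t_j=q^{x_j},\qquad \beta=\frac1{n(1-q)}\sim\frac{c_*}{\sqrt\Lambda},\qquad \pi_0=\frac r{1-\beta}.
\]
Let $\nu$ be the law on $\{t_0,\dots,t_n\}$ with $S(t_j)=t_n/t_j$. Then $R(t_j)=M=t_n$ for every $j$, and $S(1)=M$.

For $1\le i\le n$, let $p=\pi_0/t_i$ with probability $(1-\beta)t_i/n$, and let $p=0$ otherwise. For small $r$ we have $\pi_0\le e^{1-\Lambda}\le t_n$, so $p\le1$. The listed probabilities sum to at most $\beta q^{x_1}$, and $\E p=r$. Formula \eqref{eq:rev} becomes
\[
\pi\A(1,\pi)=\frac rn\sum_{i=1}^nR(t_i\pi/\pi_0).
\]
At $\pi_0$ the revenue is $rM$, so the profit is $(1-r/\pi_0)rM=\beta rM$. A premium in $[r,\pi_0)$ has no more revenue and a smaller factor $1-r/\pi$.

Now let $\pi=\pi_0q^{-s}$ with $s>0$. Then $R(q^{x_i-s})=Mq^{x_i-x_j-s}$, where $x_j$ is the largest element not exceeding $x_i-s$; the value is zero if there is no such element. The differences $x_i-x_j$ that occur are distinct integers, each at least $s$. The revenue, and hence the profit, is therefore at most $rM/(n(1-q))=\beta rM$.

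Thus $\pi_0\in K_1$. By \eqref{eq:prod},
\[
\frac{\D(1,\pi_0)}M=(1-\beta)+\PP(p=0)\ge2-\beta-\beta q^{x_1}=2-\frac{c_*+o(1)}{\sqrt\Lambda}.\qedhere
\]
\end{proof}

\subsection{Optimality of the construction}

We show that any nearly extremal population yields a weighted set of points with well-spread differences. The following lemma, proved in Appendix~\ref{app}, limits such sets.

\begin{lemma}[A weighted Sidon inequality]\label{lem:sidon}
Let $\Lambda,B_0>0$ and $0\le a_1<\dots<a_n\le\Lambda$. Let $w_i\ge0$ with $\sum_iw_i\le1$. Suppose that
\begin{equation}\label{eq:spread}
\sum_{(i,j):\,a_i-a_j\ge s}w_i\,e^{-(a_i-a_j)}\le B_0\,e^{-s}\qquad\text{for all }s>0 .
\end{equation}
Put $B=(1+1/\Lambda)B_0$. Then, for every integer $J\ge1$, with $H=\sum_{k=1}^J1/k$,
\[
H^2\Big(\sum_{i>J}w_i\Big)^2\le(H+2)\Big[\frac{B^2\Lambda}{c_*^2}\ln\Big(1+\frac{c_*^2}B\Big)+B\ln(1+\Lambda)\Big].
\]
\end{lemma}

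\begin{proof}[Proof of the upper bound in Theorem \ref{thm:ind}(c)]
Fix $c>0$ and put $\delta=c/\sqrt\Lambda$. Suppose that, along a sequence $r\to0$, there are $\eta$ of mean $r$, $\nu$ on $[0,1]$ and $\pi_0\in K_1$ with $\D(1,\pi_0)\ge(2-\delta)M$. By Lemma~\ref{lem:local}, it suffices to prove that $c\ge c_*$. All limits are along this sequence, and $r$ is taken small.

\textit{Step 1: consequences of near-extremality.} The two terms of $\D(1,\pi_0)$ in \eqref{eq:prod} are each at most $M$, so each is at least $(1-\delta)M$. Using also \eqref{eq:basic}, we obtain
\begin{equation}\label{eq:near}
S(1)\ge(1-\delta)M,\qquad \PP(p\ge\pi_0)\le\delta,\qquad V(1)=\pi_0\A(1,\pi_0)-r\A(1,\pi_0)\le\delta rM .
\end{equation}
Define a measure $\rho$ on $[0,\Lambda]$, of mass at most $1$, and a function $f:\R\to[0,1]$ by
\[
\rho(I)=\frac1r\,\E\big[p\,\mathbf 1_{\ln(p/\pi_0)\in I}\big],\qquad f(x)=\frac{R(e^{-x})}M .
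\]
The function $f$ vanishes on $(-\infty,0)$, and $F(x):=e^xf(x)=S(e^{-x})/M$ is non-decreasing. By \eqref{eq:rev}, for $s\ge0$ the revenue at premium $\pi_0e^s$ equals $rM\,C(s)$, where
\[
C(s)=\int f(x-s)\dd\rho(x).
\]
The profit is at least $1-e^{-s}$ times this revenue, because $\pi_0\ge r$. Hence
\begin{equation}\label{eq:C}
C(0)\ge1-\delta,\qquad C(s)\le\frac\delta{1-e^{-s}}\quad(s>0).
\end{equation}
For $\pi\ge\pi_0$ we have $(\pi-r)S(1)\PP(p\ge\pi)\le V(1)$. With \eqref{eq:near}, this gives $\pi\,\PP(p\ge\pi)\le3\delta r$. Taking $\pi=\pi_0e^a$ yields
\begin{equation}\label{eq:small}
\rho([a,a+1])\le3e\delta\le9\delta\qquad(a\ge0).
\end{equation}

\textit{Step 2: $\rho$ concentrates on separated clusters.} Let $\varepsilon=\delta^{1/4}$. Call $x\in[0,\Lambda]$ \emph{good} if $f(x)\ge1-\varepsilon$ and $f(x-\varepsilon)\le\varepsilon$. By \eqref{eq:C}, $\rho$ has mass at least $1-\delta$, and $\int(1-f)\dd\rho\le\delta$. By Markov's inequality, the points that are not good have mass at most
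\[
\frac\delta\varepsilon+\frac\delta{\varepsilon(1-e^{-\varepsilon})}=o(1).
\]
If $x$ and $x'$ are good and $x'-x\ge\varepsilon$, monotonicity of $F$ gives
\[
\varepsilon\ge f(x'-\varepsilon)\ge e^{-(x'-x)}(1-\varepsilon).
\]
So $x'-x\ge T:=\ln((1-\varepsilon)/\varepsilon)$, and $T\to\infty$. Being at distance less than $\varepsilon$ is therefore an equivalence relation on good points, with finitely many classes. Choose representatives $a_1<\dots<a_n$, and let $w_i$ be the $\rho$-mass of the class of $a_i$. Then
\[
a_{i+1}-a_i\ge T,\qquad \sum_iw_i=1-o(1),\qquad w_i\le9\delta,
\]
the last by \eqref{eq:small}.

\textit{Step 3: the clusters satisfy \eqref{eq:spread}.} The intervals $(a_j-\varepsilon,a_j]$ are disjoint, and $F$ increases by at least $(1-2\varepsilon)e^{a_j}$ across the $j$th. Thus $F(y)\ge(1-2\varepsilon)\sum_{a_j\le y}e^{a_j}$ for every $y$. Let $s\ge T$, and let $x$ lie in the class of $a_i$. Then $x-s+\varepsilon\in[a_i-s,a_i-s+2\varepsilon]$, so
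\[
f(x-s+\varepsilon)\ge e^{-(a_i-s+2\varepsilon)}F(a_i-s)\ge(1-2\varepsilon)e^{-2\varepsilon}e^s\sum_{j:\,a_i-a_j\ge s}e^{-(a_i-a_j)} .
\]
Integrate over the good points and apply \eqref{eq:C} at $s-\varepsilon$. This proves \eqref{eq:spread} for $s\ge T$, with
\[
B_0=\frac{\delta\,e^{2\varepsilon}}{(1-2\varepsilon)(1-e^{-(T-\varepsilon)})}\sim\frac c{\sqrt\Lambda}.
\]
It then holds for all $s>0$, since no difference $a_i-a_j$ lies in $(0,T)$.

\textit{Step 4: conclusion.} Apply Lemma~\ref{lem:sidon} with $J=\lfloor\sqrt\Lambda/\ln\Lambda\rfloor$. Since $9\delta J\to0$, we have $\sum_{i>J}w_i\to1$. Moreover $B^2\Lambda\to c^2$ and $B\ln(1+\Lambda)\to0$, while both $H$ and $\ln(1+c_*^2/B)$ are asymptotic to $\frac12\ln\Lambda$. Dividing the inequality by $H^2$ gives $1\le c^2/c_*^2$ in the limit.
\end{proof}

\section{Conclusions and Perspectives}

When indifferent agents buy, existence of equilibrium in the producer--insurer game needs no regularity of the population. The only obstacles are profitable deviations to ever higher prices. In each class of beliefs studied here, the tail threshold that excludes them is the reciprocal of the sharp bound on the producer's gain from insurance. For rare diseases the three bounds are far apart: $1/r$ for arbitrary beliefs, $1+\ln(1/r)$ for beliefs that are correct on average at each reservation price, and less than $2$ if they are also independent of it.

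Some questions remain open. We determine $\kappa(r)$ only asymptotically, and give no rate for the error term. The populations in Theorem~\ref{thm:ind}(b) have atoms, unlike those available in Theorem~\ref{thm:main} when $\nu$ has a density. Finally, our results concern existence and profits, and do not address uniqueness.

\appendix
\section{Proof of the weighted Sidon inequality}\label{app}

We prove Lemma~\ref{lem:sidon}. Let $\phi(z)=-\ln(1-z)$ for $0\le z<1$. Then $\phi(z)\ge z$. Substituting $z=1-e^{-h}$ in the definition of $c_*$ also gives $\phi(z)\ge c_*^2z^2$. For $j<i$ write $d_{ij}=a_i-a_j$. Condition \eqref{eq:spread} at $s=d_{ij}$ shows that $w_i\le B_0<B$ for $i\ge2$.

\subsection{Packing the differences}

We claim that, for every $t>0$,
\begin{equation}\label{eq:pack}
Q(t):=\sum_{j<i:\ d_{ij}\le t}\phi(w_i/B)\le t+\ln(1+\Lambda).
\end{equation}
List the pairs in this sum so that their differences satisfy $d_1\ge\dots\ge d_u$. Let $\omega_l$ be the weight $w_i$ of the $l$th pair, and set
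\[
Z_l=\frac{B_0}\Lambda\,e^{-t}+\sum_{k\le l}\omega_ke^{-d_k}\qquad(0\le l\le u).
\]
For $l\ge1$, condition \eqref{eq:spread} at $s=d_l$ gives $Z_l\le Be^{-d_l}$. Hence
\[
\frac{Z_{l-1}}{Z_l}=1-\frac{\omega_le^{-d_l}}{Z_l}\le1-\frac{\omega_l}B .
\]
Taking logarithms and summing, we get $Q(t)\le\ln(Z_u/Z_0)\le\ln(B/Z_0)=t+\ln(1+\Lambda)$. This proves \eqref{eq:pack}.

\subsection{Averaging over scales}

Let $g(d)=1/(c_*^2d+B\Lambda)$. For $z=w_i/B$, the two lower bounds on $\phi$ give
\[
\phi(z)\,(d+zB\Lambda)\ge z^2(c_*^2d+B\Lambda),\qquad\text{that is,}\qquad \frac{w_i^2}{d+w_i\Lambda}\le B^2\phi(w_i/B)\,g(d).
\]
Since $g$ is decreasing, integration by parts and \eqref{eq:pack} yield
\begin{align}
\sum_{j<i}\frac{w_i^2}{d_{ij}+w_i\Lambda}
&\le B^2\int_{(0,\Lambda]}g\dd Q\le B^2\Big(g(0)\ln(1+\Lambda)+\int_0^\Lambda g(t)\dd t\Big)\notag\\
&=\frac{B\ln(1+\Lambda)}\Lambda+\frac{B^2}{c_*^2}\ln\Big(1+\frac{c_*^2}B\Big).\label{eq:first}
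\end{align}
On the other hand, $\sum_{i>k}d_{i,i-k}\le k\Lambda$, because each gap between consecutive points is counted at most $k$ times. Using $\sum_iw_i\le1$ and $\sum_kk^{-2}\le2$, we obtain
\begin{equation}\label{eq:second}
\sum_{i>J}\sum_{k=1}^J\frac{d_{i,i-k}+w_i\Lambda}{k^2}\le(H+2)\Lambda .
\end{equation}
Finally,
\[
H\sum_{i>J}w_i=\sum_{i>J}\sum_{k=1}^J\frac{w_i}{\sqrt{d_{i,i-k}+w_i\Lambda}}\cdot\frac{\sqrt{d_{i,i-k}+w_i\Lambda}}k .
\]
By the Cauchy--Schwarz inequality, the square of this sum is at most the product of the bounds in \eqref{eq:first} and \eqref{eq:second}. That is the assertion of the lemma. \qed

\end{document}
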